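# Minimal Generators of Binary Markov Processes: How Heavy Can a Hidden State Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ruebeck, James, Mahoney, and Crutchfield identified the hidden Markov generators of least state entropy for every stationary binary Markov process. We give a short, self-contained proof of their result, valid over all stationary generators with finitely or countably many states. One quadratic inequality limits the probability of any single hidden state. That limit fixes the minimal entropy, and its equality case identifies every minimal generator. The proof needs no prior bound on the number of states, no analysis of three-state models, and no search over a space of models. The three regions of process space and the nonminimality of the Löhr model follow directly.

## I. Introduction

Picture a drummer improvising a stream of left and right strokes, and a dancer who must anticipate them. The dancer has to remember whatever in the past bears on the next stroke. The drummer has a cheaper option: play from habit nearly all the time, and only occasionally commit to a stroke in advance. How rare can those occasions be? For a Markov drummer, the answer determines how much memory drumming takes.

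The dancer's memory is the *statistical complexity* $C_\mu$, the state entropy of the minimal predictor, or $\epsilon$-machine [1]. The drummer's is the *generative complexity* $C_g$, the least state entropy of any hidden Markov model (HMM) that produces the process [2]. Löhr and Ay showed by example that the second can be smaller [3]. Ruebeck, James, Mahoney, and Crutchfield [4] then found the minimal generators of all stationary binary Markov processes. Apart from trivial cases these have two states, and their topology divides process space into three triangles.

The argument of Ref. [4] rests on Kumar, Li, and El Gamal's study of common entropy [5], whose Proposition 8 reduces the problem for a pair of binary variables to two candidates. A perturbation lemma limits an optimal model to three states, and a case analysis excludes three. Reference [4] transfers this to processes through forward and reverse causal states. It then parametrizes the two-state HMMs by solving four word-probability equations and minimizes entropy over a rectangle of parameters. We know of no shorter proof in the literature.

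The following replaces these steps with a bound on how probable one state can be. Neither the result nor the general tactic is new. Yu and Tan expressed the min-entropy version of common entropy through the largest product component of a joint distribution [6, Prop. 2]. Sundar *et al.* minimized the *quantum* memory of two-causal-state processes by bounding a largest eigenvalue and applying majorization [7, App. B]. Löhr and Ay gave a lower bound for the symmetric binary chain, which Ref. [4] shows is not tight. As we recall it, without having rechecked the original, that bound also limits the probability of a single state.

Our contribution is the sharp classical bound, Eq. (3), and the observation that its equality case gives the entire classification. The proof uses no result from these references.

## II. Models

A *generator* of a stationary binary process consists of a finite or countable set of states, nonnegative matrices $T^0,T^1$ whose sum is stochastic, and a distribution $\pi=\pi(T^0+T^1)$, such that
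$$
\Pr(x_1\cdots x_n)=\pi\,T^{x_1}\cdots T^{x_n}\mathbf 1
$$
for every word. Here $T^x_{rs}$ is the probability that state $r$ emits $x$ and moves to state $s$. States of probability zero are discarded. We assume neither mixing nor unifilarity.

The generative complexity $C_g$ is the infimum of the Shannon entropy $H(\pi)$ over all generators, and a generator attaining it is *minimal*. Entropies are in bits, and $h$ is the binary entropy function.

## III. Binary Markov Processes

A stationary binary first-order Markov process has a symbol distribution $\mu$ and a transition matrix $P$, with $\mu P=\mu$. It is determined by its table of two-symbol probabilities,
$$
M_{xy}=\Pr(xy)=\mu_xP_{xy}.
$$
If $\det M=0$, then $M$ is the product of its marginals and the process is independent and identically distributed (IID). Its minimal generator has one state and $C_g=C_\mu=0$.

From here on, suppose $\det M\ne0$. Both symbols then occur and the rows of $P$ differ. The $\epsilon$-machine therefore stores the last symbol, and $C_\mu=H(\mu)$.

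The table has two diagonals, $\{00,11\}$ and $\{01,10\}$. Let $a\ge d$ be the entries on the diagonal with the larger product, and let $b,c$ be the other two. Thus $ad>bc$ and $a+b+c+d=1$. Define
$$
\delta=d-\frac{bc}{a}=\frac{|\det M|}{a},\qquad\text{so that}\qquad 0<\delta\le d\le\tfrac12 .
$$
Call a word $ij$ *spare* if it lies on the diagonal with the larger product and has probability $d$. There are two spare words if $a=d$, and one otherwise.

Let $E_{ij}$ be the table with a $1$ in position $ij$ and zeros elsewhere. For a spare word, $M-\delta E_{ij}$ is $M$ with that entry $d$ lowered to $bc/a$. It is nonnegative and has determinant zero.

## IV. Generative Models

For a spare word $ij$, write $\bar\imath=1-i$ and let $G_{ij}$ be the following machine with states $A$ and $B$.

- State $A$ emits $y$ with probability $P_{\bar\imath y}$. State $B$ always emits $j$.
- After emitting $\bar\imath$, the machine moves to $A$. After emitting $i$, it moves to $B$ with probability $\theta=\delta/\mu_i$ and otherwise to $A$.

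Note that $0<\theta\le1$, since $\delta\le M_{ij}\le\mu_i$. State $A$ is the drummer's habit and $B$ the advance commitment.

**Theorem.** *Every stationary binary Markov process with $\det M\neq0$ has*
$$
C_g=h(\delta).
$$
*Up to renaming states, its minimal generators are exactly the machines $G_{ij}$ with $ij$ a spare word. Their state distribution is $(1-\delta,\delta)$.*

We bound the entropy of an arbitrary generator, check that $G_{ij}$ meets the bound, and then read off the equality case.

### A. Bounds

Take any generator and set
$$
U_{xr}=(\pi T^x)_r,\qquad V_{ry}=(T^y\mathbf 1)_r .
$$
Then
$$
M=UV,\qquad \Pr(xyz)=(UT^yV)_{xz}. \tag{1}
$$
Each state $r$ thus contributes a table $N^r_{xy}=U_{xr}V_{ry}$, the probability of emitting $x$, arriving in $r$, and then emitting $y$. These tables are nonnegative and sum to $M$. Each has determinant zero, and the entries of $N^r$ add up to $\pi_r$. (Such rank-one decompositions are standard [8].)

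Fix $r$, and let $a',b',c',d'$ be the entries of $N^r$ in the positions of $a,b,c,d$. Both $a'$ and $d'$ are at most $a$, and $a'd'=b'c'\le bc$. Therefore
$$
0\le(a-a')(a-d')\le a^2-a(a'+d')+bc, \tag{2}
$$
which says that $a'+d'\le a+bc/a$. Adding $b'\le b$ and $c'\le c$ gives
$$
\boxed{\;\pi_r\le a+b+c+\frac{bc}{a}=1-\delta\;} \tag{3}
$$
for every state of every generator.

Passing from the largest probability $m=\max_r\pi_r$ to the entropy is a familiar step [9]. If $m<1/2$, then $H(\pi)\ge\log_2(1/m)>1\ge h(\delta)$. Otherwise $1/2\le m\le1-\delta$. Let $\pi'$ be the distribution conditioned on avoiding one state of probability $m$. The grouping rule gives
$$
H(\pi)=h(m)+(1-m)H(\pi')\ge h(m)\ge h(\delta), \tag{4}
$$
since $h$ is strictly decreasing on $[1/2,1]$. In either case $H(\pi)\ge h(\delta)$. Equality requires $H(\pi')=0$ and $m=1-\delta$. That is, there must be exactly two states, with probabilities $1-\delta$ and $\delta$.

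### B. Construction

As in Ref. [4], write the transitions of $G_{ij}$ as $T^x_{rs}=V_{rx}K_{xs}$. Here $V_{rx}$ is the probability that state $r$ emits $x$, and $K_{xs}$ is the probability of entering $s$ after $x$.

We claim that $KV=P$. Row $\bar\imath$ agrees by definition. For row $i$, recall that $M-\delta E_{ij}$ is singular and that its row $\bar\imath$ is the nonzero vector $\mu_{\bar\imath}P_{\bar\imath\,\cdot}$. Its row $i$, which sums to $\mu_i-\delta$, must then be $(\mu_i-\delta)P_{\bar\imath\,\cdot}$. Restoring the removed mass and dividing by $\mu_i$ gives
$$
P_{iy}=(1-\theta)V_{Ay}+\theta V_{By}=(KV)_{iy}.
$$

Now let $\pi=\mu K=(1-\delta,\delta)$. Then $\pi V=\mu P=\mu$, so $\pi(T^0+T^1)=\pi VK=\pi$. Moreover,
$$
\pi T^{x_1}\cdots T^{x_n}\mathbf 1
=(\pi V)_{x_1}\prod_{k=1}^{n-1}(KV)_{x_kx_{k+1}}
=\mu_{x_1}\prod_{k=1}^{n-1}P_{x_kx_{k+1}} .
$$
So $G_{ij}$ generates the process, and $C_g=h(\delta)$. For this machine $U_{xs}=\mu_xK_{xs}$, so its tables are
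$$
N^B=\delta E_{ij},\qquad N^A=M-\delta E_{ij}. \tag{5}
$$

### C. Uniqueness

Consider any minimal generator. By Sec. IV A it has two states, one of which, call it $A$, attains equality in Eq. (3). For this state $b'=b$ and $c'=c$, so $a'd'=bc$, and the product in Eq. (2) vanishes. Hence either $(a',d')=(a,bc/a)$ or $(a',d')=(bc/a,a)$, the latter being possible only if $a=d$. In both cases Eq. (5) holds for a spare word $ij$.

The tables determine $U$ through their row sums, and $V$ through their normalized column sums. So these two matrices agree with those of $G_{ij}$. They are $2\times2$ and invertible, because $UV=M$ is invertible. Equation (1) now determines the transitions, by the inversion usual in HMM realization theory [10]:
$$
T^y=U^{-1}\,\big[\Pr(xyz)\big]_{x,z}\,V^{-1}.
$$
The generator is therefore $G_{ij}$. This proves the theorem. ∎

## V. Process Space

### A. Three Regions

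Following the supplement of Ref. [4], let $p=P_{01}$ and $q=P_{10}$. If exactly one of these vanishes, the process is constant. If both vanish, it is a mixture of the two constant processes, with $M$ diagonal and $C_g=H(\mu)$. For $0<p,q\le1$,
$$
M=\frac1{p+q}\begin{pmatrix}q(1-p)&pq\\ pq&p(1-q)\end{pmatrix},
\qquad
\det M=\frac{pq\,(1-p-q)}{(p+q)^2}.
$$
The line $p+q=1$ consists of IID processes. Off it, the sign of $1-p-q$ selects the diagonal. Below the line, the sign of $M_{00}-M_{11}=(q-p)/(p+q)$ selects the spare word. Above it, $M_{01}=M_{10}$ and both words are spare. The theorem therefore gives the complete list:

| Region | Spare word $ij$ | $\delta$, with $C_g=h(\delta)$ | $\Pr(0\mid A)$ | $\theta$ |
|---|---|---|---|---|
| $p+q<1,\ p\le q$ | $11$ | $\dfrac{p(1-p-q)}{(1-p)(p+q)}$ | $1-p$ | $\dfrac{1-p-q}{1-p}$ |
| $p+q<1,\ q\le p$ | $00$ | $\dfrac{q(1-p-q)}{(1-q)(p+q)}$ | $q$ | $\dfrac{1-p-q}{1-q}$ |
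| $p+q>1$ | $01$ | $\dfrac{p+q-1}{p+q}$ | $q$ | $\dfrac{p+q-1}{q}$ |
| $p+q>1$ | $10$ | $\dfrac{p+q-1}{p+q}$ | $1-p$ | $\dfrac{p+q-1}{p}$ |

These are the three triangles of Ref. [4]. State $B$ has a self-loop on symbol $1$ in the first, a self-loop on symbol $0$ in the second, and no self-loop in the third.

There are two spare words on the segment $p=q<1/2$ and throughout the third triangle. When $\delta<1/2$ the two machines are nonisomorphic, since their less probable states emit different symbols. The one exception is the period-two process $p=q=1$, where $\delta=1/2$ and the machines differ only in the names of their states.

### B. Löhr Example

For the perturbed coin, $0<p=q\le 1$, we obtain
$$
C_g=h\!\left(\frac1{2\max\{p,1-p\}}\right).
$$
For $0<p<1/2$, the Löhr model [3, 4] generates this process using three states, with probabilities $(1/2-p,\;2p,\;1/2-p)$. Every minimal generator has two states, so the Löhr model is minimal for no such $p$.

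### C. Prediction versus Generation

Suppose $0<p,q<1$ and $p+q\ne1$. All entries of $M$ are positive and each row contains $a$ or $d$, so
$$
0<\delta<d<\min\{\mu_0,\mu_1\}.
$$
Hence $0<C_g<C_\mu\le1$, and generation is strictly cheaper than prediction.

As such a point $(p,q)$ approaches an IID point $(p_0,1-p_0)$ with $0<p_0<1$, we have $\delta\to0$ while $C_\mu\to h(p_0)$. The gap $C_\mu-C_g$ thus approaches its supremum, one bit, as the process approaches the fair coin. This recovers the observation of Ref. [4] that the two costs differ most for nearly IID processes.

## VI. Conclusion

The minimal generators of a non-IID stationary binary Markov process are found by making one state as probable as it can be. The heaviest singular table that fits under $M$ carries at least half the probability and leaves only a single entry, which one further state supplies. Two states therefore emerge from the entropy bound itself, and the three regions record which entry is left over.

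Equation (3) also shows that $(1-\delta,\delta)$ majorizes the state distribution of every generator. The same machines consequently minimize every Rényi entropy of the state, from the logarithm of the number of states to the min-entropy.

For larger alphabets, what remains after the heaviest component is removed need not have rank one, and the argument does not determine $C_g$. Indeed, the corresponding problem for a general pair of finite random variables is NP-hard [11].
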